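\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\title{A Short Analysis of General Yankee Swap\\ for Binary Supermodular Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the allocation of indivisible chores under binary supermodular costs, where every marginal cost is $0$ or $1$ and can only rise as a bundle grows. For these costs, \citet{vz2023chores} proved that General Yankee Swap for Chores optimizes every justice criterion that respects Pareto dominance and admits a suitable gain function. This note derives their theorem from one counting inequality and one loop invariant. The proof allows arbitrary tie-breaking and uses only the weak inequalities among their hypotheses. We also correct the gain function they give for weighted leximin.
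\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that a department must divide its service duties among its members. Each member can absorb certain duties without trouble, up to a point, and finds the rest burdensome. Every duty has to be covered. The department would like to keep the total burden low and to spread it fairly, bearing in mind that a part-time member should carry less than a full-time one.

Binary supermodular costs model such preferences. \citet{barman2023chores} obtain fair allocations for equally entitled agents in two phases: assign as many chores as possible at no cost, then distribute the remainder. \citet{vz2023chores} direct the second phase with a \emph{gain function}, a device from their work on goods \citep{vz2022general}. Their main theorem (Theorem 3.2 there) says that the resulting algorithm optimizes every justice criterion that meets two conditions. \citet{lucet2026multilevel} carry the two-phase scheme over to hierarchies of agents.

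In this note, we give a shorter proof of that theorem. The original proof shows that every allocation decomposes into a free part and a costly part, and that the algorithm maintains such a decomposition. It then takes a lexicographically extreme optimum, moves a chore between two agents, and obtains a contradiction from the tie-breaking rule at an earlier iteration. We instead take \emph{any} complete allocation and hand its costs to the agents as budgets. The budgets suffice to pay for the second phase, and an agent who runs out can take a unit from anyone who has one left. This needs no decompositions, no extremal choice and no analysis of ties. We do not even need to know that the chores of the second phase cost exactly $1$.

The invariant is a form of the classical exchange argument for greedy resource allocation; see \citet{fox1966marginal} for separable objectives and \citet{federgruen1986greedy} for more general ones. The chain of inequalities \eqref{eq:chain} that maintains it is the counterpart of inequality (2) of \citet{vz2023chores}. Our contribution is to dispense with the apparatus around that step.

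\section{Preliminaries}\label{sec:prelims}
Let $N=\{1,\dots,n\}$ be the set of \emph{agents} and let $O$ be a set of $m$ \emph{chores}. Agent $i$ has a weight $w_i>0$ and a \emph{cost function} $c_i:2^O\to\R_{\ge0}$, accessed by value queries. For $o\notin S$, write $\Delta_i(S,o)=c_i(S\cup\{o\})-c_i(S)$. Throughout, costs are \emph{binary supermodular}: $c_i(\emptyset)=0$, each $\Delta_i(S,o)$ is $0$ or $1$, and $\Delta_i(S,o)\le\Delta_i(T,o)$ whenever $S\subseteq T$ and $o\notin T$.

An \emph{allocation} $X=(X_0,X_1,\dots,X_n)$ partitions $O$ into a pool $X_0$ of unallocated chores and a bundle $X_i$ for each agent $i$. It is \emph{complete} if the pool is empty. Its \emph{utility vector} is $\vec u^X=(-c_1(X_1),\dots,-c_n(X_n))$. We write $\one_i$ for the $i$-th unit vector, and read inequalities between vectors of $\Z^n$ coordinatewise.

\subsection{Justice Criteria}\label{sec:criteria}
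A \emph{justice criterion} $\Psi$ is a reflexive and transitive relation $\succeq_\Psi$ on $\Z^n_{\le0}$. A complete allocation $X$ is \emph{$\Psi$ maximizing} if $\vec u^X\succeq_\Psi\vec u^Y$ for every complete allocation $Y$. Three criteria appear below.

\smallskip
\noindent\textbf{Utilitarian Social Welfare:} A vector $\vec x$ is better when $\sum_{h\in N}x_h$ is larger.

\noindent\textbf{Weighted Leximin:} A vector $\vec x$ is better when the list of the numbers $x_h/w_h$, sorted from smallest to largest, is lexicographically larger.

\noindent\textbf{Weighted $p$-mean Malfare:} For $p\ge1$, a vector $\vec x$ is better when $\sum_{h\in N}w_h(-x_h)^p$ is smaller.

\subsection{Understanding Zero-Cost Allocations}
Call an allocation $B$ \emph{zero-cost} if $c_i(B_i)=0$ for all $i\in N$. It is a \emph{largest} zero-cost allocation if, subject to this, $|B_0|$ is as small as possible. The algorithm starts from such an allocation. Like the original analysis, we rely on matroid partitioning to find one quickly. This is used only for the running time.

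\begin{theorem}[{\citealp{edmonds1965partition}; see \citealp[Section 42.3]{schrijver2003}}]\label{thm:edmonds}
Given independence oracles for $n$ matroids on a common set of $m$ elements, one can find, in time polynomial in $n$ and $m$, disjoint sets $B_1,\dots,B_n$ of maximum total size such that $B_i$ is independent in the $i$-th matroid.
\end{theorem}

The reduction is due to \citet{barman2023chores}. The function $|S|-c_i(S)$ vanishes at $\emptyset$ and has non-increasing marginals in $\{0,1\}$, so it is a matroid rank function. Its independent sets are the bundles with $c_i(S)=0$. Hence Theorem~\ref{thm:edmonds} yields a largest zero-cost allocation.

The proof of optimality uses supermodularity only through the next inequality. It is one direction of Lemma 3 of \citet{barman2023chores}. We prove it directly, by scanning each bundle as in \citet[Lemma 3.2]{cousins2023mixed}.

\begin{lemma}\label{lem:count}
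If $B$ is a largest zero-cost allocation and $Y$ is a complete allocation, then $\sum_{i\in N}c_i(Y_i)\ge|B_0|$.
\end{lemma}
\begin{proof}
List each bundle $Y_i$ in any order, and mark every chore whose marginal cost with respect to its predecessors is $1$. Exactly $c_i(Y_i)$ chores of $Y_i$ are marked. An unmarked chore has marginal cost $0$ with respect to its predecessors and so, by supermodularity, with respect to its unmarked predecessors. Moving the marked chores to the pool therefore gives a zero-cost allocation whose pool has size $\sum_{i\in N}c_i(Y_i)$. This size is at least $|B_0|$.
\end{proof}

\section{General Yankee Swap for Chores}\label{sec:main}
A \emph{gain function} assigns a value $\phi(\vec x,i)\in\R^b$ to each vector $\vec x\in\Z^n_{\le0}$ and agent $i$. These values are compared lexicographically. Algorithm~\ref{algo:gys} starts from a largest zero-cost allocation and repeatedly gives a chore from the pool to an agent of highest gain.

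\citet{vz2023chores} store the chores of the two phases separately and break ties towards the highest index. We store a single allocation and allow any tie-breaking, so every run of their algorithm is a run of Algorithm~\ref{algo:gys}.

\begin{algorithm}[ht]
\caption{General Yankee Swap for Chores \citep{vz2023chores}}
\label{algo:gys}
\DontPrintSemicolon
$X\gets$ a largest zero-cost allocation $B$\;
\While{$X_0\neq\emptyset$}{
  choose an agent $i\in N$ that maximizes $\phi(\vec u^X,i)$\;
  move any chore from $X_0$ to $X_i$\;
}
\Return $X$\;
\end{algorithm}

\subsection{Sufficient Conditions for Correctness}
The following conditions are required for all $\vec x,\vec y\in\Z^n_{\le0}$ and all $i,j\in N$.
\begin{description}
\item[(C1) --- Pareto Dominance:] If $\vec x\ge\vec y$, then $\vec x\succeq_\Psi\vec y$.
\item[(C2) --- Gain Function:] There is a gain function $\phi$ with two properties.
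\begin{description}
\item[(G1)] If $\phi(\vec x,i)\ge\phi(\vec x,j)$, then $\vec x-\one_i\succeq_\Psi\vec x-\one_j$.
\item[(G2)] If $x_i\ge y_i$, then $\phi(\vec x,i)\ge\phi(\vec y,i)$.
\end{description}
\end{description}
\citet{vz2023chores} also require $\Psi$ to be total, and add a clause about equality to each of (C1), (G1) and (G2). We need none of these additions, so the theorem below contains theirs.

\subsection{Analysis}

\begin{theorem}\label{thm:main}
Let the costs be binary supermodular, and let $\Psi$ satisfy (C1) and (C2) with gain function $\phi$. Then every run of Algorithm~\ref{algo:gys} returns a complete $\Psi$ maximizing allocation. The algorithm takes time polynomial in $n$ and $m$, given oracles for the costs and for comparing values of $\phi$.
\end{theorem}
\begin{proof}
The first line takes polynomial time by Theorem~\ref{thm:edmonds}. The loop empties the pool in at most $m$ iterations, each with $n-1$ comparisons of gains.

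Fix any complete allocation $Y$. We show that after any number of iterations, there is a vector of \emph{budgets} $\vec d\in\Z^n_{\ge0}$ such that
\begin{equation}\label{eq:invariant}
\sum_{h\in N}d_h\ge|X_0|
\qquad\text{and}\qquad
\vec u^X-\vec d\ \succeq_\Psi\ \vec u^Y.
\end{equation}
This proves the theorem, since (C1) then gives $\vec u^X\succeq_\Psi\vec u^X-\vec d\succeq_\Psi\vec u^Y$ for the output $X$.

Initially $\vec u^X=\vec 0$, and the budgets $d_h=c_h(Y_h)$ satisfy \eqref{eq:invariant} by Lemma~\ref{lem:count}.

Suppose that \eqref{eq:invariant} holds at the start of an iteration in which agent $i$ is chosen. We first arrange that $d_i\ge1$. If $d_i=0$, then some other agent $j$ has $d_j\ge1$, because $X_0\ne\emptyset$. The vector $\vec z=\vec u^X-\vec d+\one_j$ satisfies $\vec z\le\vec u^X$ and $z_i=u^X_i$. Applying (G2), the choice of $i$, and (G2) again,
\begin{equation}\label{eq:chain}
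\phi(\vec z,i)\ \ge\ \phi(\vec u^X,i)\ \ge\ \phi(\vec u^X,j)\ \ge\ \phi(\vec z,j).
\end{equation}
By (G1), $\vec z-\one_i\succeq_\Psi\vec z-\one_j=\vec u^X-\vec d$. Moving one unit of budget from $j$ to $i$ turns $\vec u^X-\vec d$ into $\vec z-\one_i$, so it preserves \eqref{eq:invariant}.

Now give the chore to $i$ and deduct its marginal cost, $0$ or $1$, from $d_i$. The vector $\vec u^X-\vec d$ is unchanged, the total budget falls by at most $1$, and $|X_0|$ falls by $1$. Thus \eqref{eq:invariant} still holds.\footnote{As in \citet{vz2022general}, we take $\Psi$ to be transitive on all vectors. Transitivity on the utility vectors of allocations is also enough. Lower the initial budgets until they sum to $|B_0|$, which (C1) permits. Then $\vec v=\vec u^X-\vec d$ always has coordinate sum $-|B_0|$. Any such $\vec v\in\Z^n_{\le0}$ is a utility vector: complete $B$ by giving $-v_h$ chores to each agent $h$. Her cost is at most $-v_h$, and Lemma~\ref{lem:count} forces equality for all $h$.}
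\end{proof}

The welfare guarantee of \citet[Proposition 3.3]{vz2023chores} follows from the same lemma.

\begin{prop}
For every gain function $\phi$, the output of Algorithm~\ref{algo:gys} maximizes utilitarian social welfare among complete allocations.
\end{prop}
\begin{proof}
The total cost starts at $0$ and rises by at most $1$ in each of the $|B_0|$ iterations. By Lemma~\ref{lem:count}, no complete allocation has total cost below $|B_0|$.
\end{proof}

\section{Applying the Theorem}\label{sec:applications}
We close by checking the conditions for the two weighted criteria of Section~\ref{sec:criteria}.

For weighted leximin, \citet[Theorem 4.1]{vz2023chores} propose the gain function $(x_i/w_i,\,w_i)$, which needs a correction. Take two chores and two agents with $c_1(S)=c_2(S)=|S|$, $w_1=1$ and $w_2=3$. That function gives the first chore to agent $2$ and the second to agent $1$, so the least weighted utility is $-1$. Giving both chores to agent $2$ achieves $-2/3$. The remedy is to rank agents by their weighted utility \emph{after} taking a chore, as in Jefferson's method of apportionment; see \citet{aziz2019weighted} for greedy allocation of chores to weighted agents. Their main theorem is not affected by this correction.

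\begin{theorem}
With $\phi(\vec x,i)=\big(\frac{x_i-1}{w_i},\,w_i\big)$, Algorithm~\ref{algo:gys} returns a weighted leximin complete allocation.
\end{theorem}
\begin{proof}
Raising a coordinate lowers no entry of the sorted list, which gives (C1). The formula for $\phi$ gives (G2).

For (G1), let $i\ne j$ satisfy $\phi(\vec x,i)\ge\phi(\vec x,j)$, and put $a_h=(x_h-1)/w_h$. The comparison of two sorted lists is decided by the smallest value whose multiplicities differ, so common entries may be removed. For $\vec x-\one_i$ and $\vec x-\one_j$, this leaves the respective pairs
\[
\Big(a_i,\ a_j+\frac1{w_j}\Big)\qquad\text{and}\qquad\Big(a_j,\ a_i+\frac1{w_i}\Big).
\]
If $a_i>a_j$, both entries of the first pair exceed $a_j$, so the first pair is better. Otherwise $a_i=a_j$ and $w_i\ge w_j$. Then the smaller entries agree, and the larger entries satisfy $a_j+1/w_j\ge a_i+1/w_i$. In both cases $\vec x-\one_i\succeq_\Psi\vec x-\one_j$, and Theorem~\ref{thm:main} applies.
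\end{proof}

For malfare, the gain function of \citet[Theorem 4.2]{vz2023chores} works unchanged.

\begin{theorem}
Let $p\ge1$. With $\phi(\vec x,i)=w_i\big[(-x_i)^p-(1-x_i)^p\big]$, Algorithm~\ref{algo:gys} minimizes weighted $p$-mean malfare among complete allocations.
\end{theorem}
\begin{proof}
Write $M(\vec x)=\sum_{h\in N}w_h(-x_h)^p$. The function $t^p$ is increasing on $t\ge0$, which gives (C1), and convex, which gives (G2). The identity $M(\vec x-\one_i)=M(\vec x)-\phi(\vec x,i)$ gives (G1). Hence Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
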